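\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of the Sobolev Approximation Theorem for Uniformly Sampled Randomized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the approximation theorem of Bi and Deng for randomized neural networks (RaNNs) $\sum_{j=1}^N W_j\sigma(A_j\cdot x+B_j)$ whose hidden parameters are drawn uniformly from a set of scale $M$. We set the largest Monte Carlo output weights to zero. The inequalities $1+y\le e^y\le 1+y+y^2$, the second for $|y|\le1$, then control all moments of the sampling error at once, and no Marcinkiewicz--Zygmund, Khintchine or Banach space type inequality is needed. For targets in a generalized Barron spectral space and $2\le p<\infty$, the expected $W^{k,p}$ error is $\mathcal{O}(M^{-\eta}+M^{(d+1)/2}N^{-1/2})$, where $\eta$ measures the smoothness of the target and the decay of $\sigma$. This bound contains the theorem in full. It also yields the rate $\mathcal{O}(N^{-\eta/(d+1+2\eta)})$, which is faster than the original one for every $p>2$.
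\end{abstract}

\noindent\textbf{Key words.} Randomized neural networks, Barron spectral spaces, Sobolev approximation

\smallskip
\noindent\textbf{MSC codes.} 41A25, 68T07, 65C05

\section{Introduction}\label{sec:intro}
Randomized neural networks (RaNNs) keep their hidden parameters at randomly drawn values, so that training concerns only a linear output layer \cite{IP,HZS}. This makes them attractive as trial spaces for partial differential equations. Such applications call for error bounds that cover derivatives, and for a sampling distribution that can be chosen without knowing the solution.

Many approximation rates for shallow networks come from sampling an integral representation of the target. Irie and Miyake \cite{IM} gave such a representation for integrable activations, and Barron \cite{Barron} used sampling to obtain the rate $\mathcal{O}(N^{-1/2})$ for $N$ sigmoidal neurons. Hornik et al.\ \cite{HSWA} treated derivatives, and Siegel and Xu \cite{SX} treated activations of polynomial decay. In these rate estimates the sampling distribution depends on the target. For prescribed distributions, Gonon, Grigoryeva and Ortega \cite{GGO} proved mean square bounds for ReLU networks. Sobolev bounds were obtained by Neufeld and Schmocker \cite{NS} through Rademacher averages and Banach space type, and by De Ryck et al.\ \cite{DMSW} through a Monte Carlo moment estimate. More recent results for smooth activations include \cite{FW,HW}.

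Bi and Deng \cite[Theorem~3.7]{BD} considered an arbitrary activation of polynomial decay, with hidden parameters uniform on a set of scale $M$. For targets in a generalized Barron spectral space and $2\le p<\infty$, they proved that the expected $W^{k,p}$ error is
\[
\mathcal{O}\Bigl(N^{-\frac{p\eta}{2[(p-1)(d+1)+p\eta]}}\Bigr)
\qquad\text{when}\qquad
M\asymp N^{\frac{p}{2[(p-1)(d+1)+p\eta]}},
\]
with $\eta$ as in Theorem~\ref{thm:main} below. Their proof, the only one known to us, rests on three lemmas: an envelope estimate for the neurons, a truncation estimate that passes through a band-limited approximation, and an $L^p$ sampling estimate derived from the Marcinkiewicz--Zygmund inequality. It then bounds the centered $p$th moment of a random neuron.

We keep their integral representation and change the output weights: a neuron whose weight would exceed a threshold is given weight zero. Truncating large weights is a known device. Ionides \cite{Ionides} studied it for importance sampling, and Bubeck, Cesa-Bianchi and Lugosi \cite{BCL} combined truncation with Bernstein's inequality to estimate heavy-tailed means. Closest to our use, Lanthaler and Nelsen \cite[Lemma~4.3]{LN} cut off random feature coefficients to bound a quadratic risk with high probability. Our observation is that, in the present problem, this device removes the exponent $p$ from the probabilistic argument. The paper makes two contributions.
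\begin{itemize}
\item[1.] We prove the theorem of Bi and Deng with no additional hypothesis. The only auxiliary result is a scalar lemma whose proof takes a few lines. The whole deterministic error is estimated in one inequality.
\item[2.] The same proof lowers their sampling error $M^{(d+1)(p-1)/p}N^{-1/2}$ to $M^{(d+1)/2}N^{-1/2}$. The rate $N^{-\eta/(d+1+2\eta)}$, which they obtained for $p=2$, therefore holds for all $2\le p<\infty$.
\end{itemize}

Section~\ref{sec:prelim} defines the networks and the function spaces. Section~\ref{sec:approx} contains the proof, the improved rate and a comparison with the original argument. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We recall the setting of \cite{BD}. Throughout, $\Omega\subset\R^d$ is a bounded domain, and $R>0$ satisfies $|x|\le R$ on $\Omega$. We fix $p\in[2,\infty)$, put $q=p/(p-1)$, and use the convention $\widehat v(\xi)=\int v(x)e^{-i\xi\cdot x}\dd x$.

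\subsection{Randomized neural networks}
For $M>0$, let $(A_1,B_1),\dots,(A_N,B_N)$ be independent and uniformly distributed on
\[
S_M:=\Bigl\{(\xi,s)\in\R^d\times\R \;\Big|\; |\xi|\le \frac{M}{2R},\ |s|\le M\Bigr\}.
\]
This is the set $G_\xi(M)\times G_s(M)$ of \cite{BD}. Its volume $|S_M|$ is a constant multiple of $M^{d+1}$. A RaNN with activation $\sigma:\R\to\R$ is a function
\begin{equation}\label{eq:rann}
U_W^{A,B}(x):=\sum_{j=1}^N W_j\,\sigma(A_j\cdot x+B_j).
\end{equation}
The output weights $W_j\in\C$ may depend on the target and on the sample.

\subsection{Generalized Barron spectral spaces}
For $\tau\ge0$, the space $\B^p_\tau(\Omega)$ consists of the functions $u:\Omega\to\C$ for which
\begin{equation}\label{eq:norm}
\|u\|_{\B^p_\tau(\Omega)}:=\inf_{u_e|_\Omega=u}\bigl\|(1+|\xi|)^\tau\,\widehat{u_e}\bigr\|_{L^p(\R^d)}<\infty .
\end{equation}
We admit every tempered extension $u_e$ whose Fourier transform is a function. In \cite[Assumption~3.1]{BD}, $u_e$ and $\widehat{u_e}$ are also assumed integrable. That restriction can only increase the infimum, so our estimates hold under either convention.

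We shall take $\tau=k+m$, with $k\ge0$ an integer and $m>d/q$. H\"older's inequality then bounds $\int(1+|\xi|)^k|\widehat{u_e}|\dd\xi$ by a constant times the weighted $L^p$ norm in \eqref{eq:norm}. Thus $u_e$ is given by its inverse Fourier integral, which may be differentiated $k$ times under the integral sign. In particular, the norm \eqref{eq:norm} vanishes only for $u=0$.

\section{Approximation by RaNNs in Sobolev norms}\label{sec:approx}
The constants implied by $\lesssim$ and $\asymp$ may depend on $d,k,m,p,r,\sigma$ and $R$, but never on $u$, $M$, $N$ or $x$. The hypothesis on the activation is \cite[Assumption~3.2]{BD}.

\begin{assumption}\label{ass:sigma}
For an integer $k\ge0$ and constants $r>1$ and $C_r>0$, the activation $\sigma$ is a nonzero element of $W^{k,\infty}(\R)$ with
\[
|\sigma^{(\nu)}(t)|\le C_r\,h(t)\quad(0\le\nu\le k),\qquad\text{where } h(t):=(1+|t|)^{-r}.
\]
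\end{assumption}

We use Borel representatives of the $\sigma^{(\nu)}$ that satisfy this bound everywhere. For $|\alpha|\le k$, the weak derivative $\partial_x^\alpha$ of a neuron is then represented by $\xi^\alpha\sigma^{(|\alpha|)}(\xi\cdot x+s)$.

We first recall the integral representation used in \cite{IM,SX,BD}. Since $\sigma$ is real, integrable and nonzero, we can fix $a>0$ with $\widehat\sigma(a)\ne0$. Let $u\in\B^p_{k+m}(\Omega)$ with $m>d/q$, and choose an extension $u_e$ that attains the infimum \eqref{eq:norm} up to a factor of $2$. Put
\[
w(\xi):=\frac{a^d\,\widehat{u_e}(a\xi)}{(2\pi)^d\,\widehat\sigma(a)},
\qquad
g(\xi):=C_r(1+|\xi|)^k|w(\xi)| .
\]
For $x\in\Omega$ and $|\alpha|\le k$, the function
\begin{equation}\label{eq:F}
F(\xi,s):=w(\xi)e^{-ias}\,\xi^\alpha\sigma^{(|\alpha|)}(\xi\cdot x+s)
\quad\text{satisfies}\quad
|F(\xi,s)|\le g(\xi)\,h(\xi\cdot x+s),
\end{equation}
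so it is integrable on $\R^{d+1}$. Integrating first in $s$ and using $\widehat{\sigma^{(\nu)}}(a)=(ia)^\nu\widehat\sigma(a)$, we get
\begin{equation}\label{eq:rep}
\int_{\R^{d+1}}F=\frac{a^d}{(2\pi)^d}\int_{\R^d}(ia\xi)^\alpha\,\widehat{u_e}(a\xi)\,e^{ia\xi\cdot x}\dd\xi=\partial^\alpha u(x).
\end{equation}

The following lemma is all that we need to sample this integral. Its proof is the standard calculation behind the inequalities of Bennett and Bernstein; see \cite[Chapter~2]{BLM}.

\begin{lemma}\label{lem:exp}
Let $\varepsilon=(|S_M|/N)^{1/2}$, and let $f:S_M\to\C$ be measurable with $\varepsilon|f|\le1$. Then
\[
Z:=\varepsilon\sum_{j=1}^N f(A_j,B_j)-\frac1\varepsilon\int_{S_M}f
\qquad\text{satisfies}\qquad
\E\, e^{|Z|/2}\le4\exp\int_{S_M}|f|^2 .
\]
\end{lemma}

\begin{proof}
Suppose first that $f$ is real. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $|S_M|=N\varepsilon^2$,
\[
\E\, e^{\varepsilon f(A_1,B_1)}
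\le1+\frac1N\int_{S_M}\Bigl(\frac f\varepsilon+f^2\Bigr)
\le\exp\biggl(\frac1N\int_{S_M}\Bigl(\frac f\varepsilon+f^2\Bigr)\biggr).
\]
By independence, taking $N$th powers gives $\E\, e^Z\le\exp\int_{S_M} f^2$. For complex $f$, apply this to the four functions $\pm\operatorname{Re}f$, $\pm\operatorname{Im}f$ and add the results, using $|Z|/2\le\max(|\operatorname{Re}Z|,|\operatorname{Im}Z|)$.
\end{proof}

We can now prove the approximation theorem. Its second assertion is \cite[Theorem~3.7]{BD}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:sigma} hold, let $2\le p<\infty$ and $m>\frac{p-1}{p}d$, and put $\eta=\min\bigl(m-\frac{p-1}{p}d,\,r-1\bigr)$. For every $u\in\B^p_{k+m}(\Omega)$, $M>0$ and $N\ge1$, there are output weights $W_j$, each a measurable function of $(A_j,B_j)$, such that the network \eqref{eq:rann} satisfies
\begin{equation}\label{eq:general}
\E\Bigl[\|u-U_W^{A,B}\|_{W^{k,p}(\Omega)}\Bigr]
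\lesssim\|u\|_{\B^p_{k+m}(\Omega)}\Bigl(M^{-\eta}+M^{\frac{d+1}{2}}N^{-\frac12}\Bigr).
\end{equation}
In particular, if $M\asymp N^{\frac{p}{2[(p-1)(d+1)+p\eta]}}$, then
\begin{equation}\label{eq:BD}
\E\Bigl[\|u-U_W^{A,B}\|_{W^{k,p}(\Omega)}\Bigr]
\lesssim\|u\|_{\B^p_{k+m}(\Omega)}\,N^{-\frac{p\eta}{2[(p-1)(d+1)+p\eta]}} .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $u\neq0$. Since $\|(1+|\xi|)^mg\|_{L^p}\asymp\|u\|_{\B^p_{k+m}(\Omega)}$, we may also multiply $u$ by a constant so that $\|(1+|\xi|)^mg\|_{L^p}=1$. H\"older's inequality and direct integration give, for $T\ge0$,
\begin{equation}\label{eq:tails}
\int_{|\xi|>T}g\le\biggl(\int_{|\xi|>T}(1+|\xi|)^{-mq}\dd\xi\biggr)^{1/q}\lesssim(1+T)^{-\eta},
\qquad
\int_{|t|>T}h\lesssim(1+T)^{-\eta}.
\end{equation}
Hence the $L^1$ norms of $g$ and $h$ are $\lesssim1$. So are their $L^2$ norms, because $g^2\le g+g^p$ and $h^2\le h$.

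\medskip\noindent\emph{Step 1: Choice of the weights.}
With $\varepsilon=(|S_M|/N)^{1/2}\asymp M^{(d+1)/2}N^{-1/2}$, define
\begin{equation}\label{eq:weights}
K:=\{(\xi,s)\in S_M\mid\varepsilon g(\xi)\le1\},
\qquad
W_j:=\varepsilon^2\,w(A_j)e^{-iaB_j}\,\one_K(A_j,B_j).
\end{equation}
Now fix $x\in\Omega$ and $|\alpha|\le k$. Let $F$ be as in \eqref{eq:F}, and let $Z$ be the variable of Lemma~\ref{lem:exp} for $f=F\one_K$. Then $\partial^\alpha U_W^{A,B}(x)=\varepsilon^2\sum_jf(A_j,B_j)$, so \eqref{eq:rep} gives
\begin{equation}\label{eq:split}
\partial^\alpha u(x)-\partial^\alpha U_W^{A,B}(x)=\int_{\R^{d+1}\setminus K}F\;-\;\varepsilon Z .
\end{equation}

\medskip\noindent\emph{Step 2: Estimate of the two terms.}
We use \eqref{eq:F} and the variable $t=\xi\cdot x+s$ in place of $s$. If $|\xi|\le M/(2R)$ and $|t|\le M/2$, then $|s|\le M$. Outside $K$ we therefore have $|\xi|>M/(2R)$, or $|t|>M/2$, or $\varepsilon g(\xi)>1$. Thus, by \eqref{eq:tails},
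\begin{equation}\label{eq:bias}
\int_{\R^{d+1}\setminus K}|F|
\le\|h\|_{L^1}\!\int_{|\xi|>\frac{M}{2R}}g
+\|g\|_{L^1}\!\int_{|t|>\frac M2}h
+\varepsilon\|h\|_{L^1}\|g\|_{L^2}^2
\lesssim M^{-\eta}+\varepsilon .
\end{equation}
Moreover, $\varepsilon|f|\le\varepsilon g\one_K\le1$ and $\int|f|^2\le\|g\|_{L^2}^2\|h\|_{L^2}^2\lesssim1$. Lemma~\ref{lem:exp} yields $\E|Z|^p\lesssim\E\, e^{|Z|/2}\lesssim1$, and \eqref{eq:split} gives
\begin{equation}\label{eq:pointwise}
\E\bigl|\partial^\alpha u(x)-\partial^\alpha U_W^{A,B}(x)\bigr|^p\lesssim(M^{-\eta}+\varepsilon)^p .
\end{equation}
Integrating over $\Omega$, summing over $|\alpha|\le k$ and applying Jensen's inequality proves \eqref{eq:general}.

Finally, the choice of $M$ in \eqref{eq:BD} means that $N^{1/2}\asymp M^{(d+1)/q+\eta}$. As $q\le2$ and $M\gtrsim1$, it follows that $M^{(d+1)/2}N^{-1/2}\lesssim M^{-\eta}$. Hence \eqref{eq:general} implies \eqref{eq:BD}.
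\end{proof}

\begin{corollary}\label{cor:better}
Under the hypotheses of Theorem~\ref{thm:main}, take $M\asymp N^{1/(d+1+2\eta)}$. Then, for every $1\le\ell<\infty$, the weights \eqref{eq:weights} give
\[
\E\Bigl[\|u-U_W^{A,B}\|_{W^{k,\ell}(\Omega)}\Bigr]\lesssim\|u\|_{\B^p_{k+m}(\Omega)}\,N^{-\frac{\eta}{d+1+2\eta}},
\]
with a constant that also depends on $\ell$.
\end{corollary}

\begin{proof}
Since $|Z|^\ell\le C_\ell\, e^{|Z|/2}$, estimate \eqref{eq:pointwise} holds with the exponent $\ell$ in place of $p$. For the given $M$, both $M^{-\eta}$ and $\varepsilon$ are of order $N^{-\eta/(d+1+2\eta)}$.
\end{proof}

\begin{remark}
The exponent in \eqref{eq:BD} is $\eta/(\frac2q(d+1)+2\eta)$, so Corollary~\ref{cor:better} with $\ell=p$ improves it for every $p>2$. For example, when $d=2$, $p=4$ and $\eta=1$, the rate $N^{-2/13}$ becomes $N^{-1/5}$. For $p=2$, the corollary extends the $H^k$ rate of \cite[Corollary~3.8]{BD} to every $W^{k,\ell}$ with $\ell<\infty$. We do not claim that these rates are optimal.
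\end{remark}

\begin{remark}
The representation \eqref{eq:rep}, the tail bounds \eqref{eq:tails} and the use of the shape of $S_M$ are shared with \cite{BD}. The weights \eqref{eq:weights} are those of \cite{BD} multiplied by $\one_K$. The proofs differ in three places.
\begin{itemize}
\item The Marcinkiewicz--Zygmund inequality, the sampling estimate deduced from it \cite[Lemma~3.6 and Appendix~A]{BD} and the calculation of centered $p$th moments are all replaced by Lemma~\ref{lem:exp}. The only cost of the threshold is the third term in \eqref{eq:bias}.
\item Because $x$ is fixed before any integration in $s$, the majorant in \eqref{eq:F} is a product $g(\xi)h(t)$. The envelope estimate \cite[Lemma~3.4]{BD} is not needed.
\item The network is compared directly with $u$ in \eqref{eq:split}. No band-limited or truncated approximant is introduced or differentiated, and \eqref{eq:bias} takes the place of the two-step estimate \cite[Lemma~3.5]{BD}.
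\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:concl}
We have derived the $W^{k,p}$ approximation theorem for uniformly sampled RaNNs from a product majorant and a quadratic bound on the exponential function. Discarding the large output weights adds an error of the same order as the sampling error. In return it gives an exponential moment, which handles every finite $p$ and improves the rate for $p>2$. We have considered only independent uniform sampling. It would be interesting to know whether a similar threshold also sharpens the separate estimate for stratified sampling in \cite[Theorem~3.9]{BD}.

\end{document}
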